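# A Complexity Dichotomy for the Contest Game with Monotone, Player-Invariant and Oblivious Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *contest game* of Mavronicolas and Spirakis, each of $n$ players picks one of $Q$ *qualities*, receives a *payment*, and bears a cost given by a *skill-effort function*. Payments are *player-invariant and oblivious* if they depend only on the chosen quality and on its *load*, the number of players choosing it. A pure Nash equilibrium then exists, and the complexity of finding one was left open.

We determine this complexity for every monotone shape of the payments. Fix a set $\mathcal G$ of monotone, polynomial-time computable functions of the load. Let each quality pay a positive multiple of a function in $\mathcal G$, plus a constant.

- If every function in $\mathcal G$ rises at most once, a pure Nash equilibrium can be computed in polynomial time, for every skill-effort function. More generally, it suffices that the payment of each quality is non-increasing or takes at most two values.
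- If some function in $\mathcal G$ rises twice, the problem is $\mathcal{PLS}$-complete, already for one fixed, specially constructed skill-effort function. The sizes of the two rises and their distance do not matter. If the rises are consecutive, monotonicity is not needed.

The same dichotomy holds for unweighted singleton congestion games with additive player-specific constants.

## 1 Introduction

A platform that buys reviews must decide how a reviewer's payment depends on the number of reviewers delivering the same quality. It may split a fixed purse, so that payments fall with participation. It may pay a bonus once a quorum is reached, or offer several bonus tiers. It may also use different schemes for different qualities.

Mavronicolas and Spirakis [14] showed that all such schemes admit a pure Nash equilibrium. They asked for the complexity of finding one, and how it depends on the payments. They regarded $\mathcal{PLS}$-hardness as doubtful, since each player uses a single resource.

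We answer both questions for payments that are monotone in the load. Any mixture of shared purses and single bonuses is tractable. Every non-decreasing scheme with a second bonus tier is as hard as general local search.

### 1.1 The Contest Game with Oblivious Payments

Player $i\in[n]$ has a *skill* $s_i$ and chooses a quality $q_i\in[Q]$. Qualities require *efforts* $f_1<\dots<f_Q$. The load of $q$ in the *quality vector* $\mathbf q$ is $N(q)=|\{i:q_i=q\}|$. With player-invariant and oblivious payments, the utility of $i$ is
$$U_i(\mathbf q)=P_{q_i}(N(q_i))-\Lambda(s_i,f_{q_i}).$$
The payments sum to at most $1$ in every quality vector. The skill-effort function $\Lambda:\mathbb R_{\ge1}\times\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is increasing and polynomial-time computable, with $\Lambda(\cdot,0)=0$. The input lists the skills, the efforts and the numbers $P_q(k)$, $k\in[n]$, as rationals in binary. A *pure Nash equilibrium*, or just *equilibrium*, is a quality vector in which no player gains by switching.

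We mostly work with *additive games*. Here player $i$ has a nonempty *menu* $S_i\subseteq[Q]$ and arbitrary constants $b_{iq}$, and
$$U_i(\mathbf q)=P_{q_i}(N(q_i))+b_{iq_i}.$$
These include the contest games above. They have the exact potential
$$\Phi(\mathbf q)=\sum_{q}\sum_{k=1}^{N(q)}P_q(k)+\sum_i b_{iq_i}.\tag{1}$$

A problem in $\mathcal{PLS}$ [10] has polynomial-time algorithms that produce a feasible solution, test feasibility, compute the integer value of a solution, and return a better neighbor if there is one. The task is to find a local optimum. By (1), finding an equilibrium of an additive game is in $\mathcal{PLS}$.

A *rule* is a function $g:\{1,2,\dots\}\to\mathbb Q$ such that $g(k)$ is computable in time polynomial in $k$. It *rises at* $k$ if $g(k)<g(k+1)$. It is *monotone* if it is non-increasing or non-decreasing. For a nonempty set $\mathcal G$ of rules, we study the following problem.

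> **PNE($\mathcal G$).** Find an equilibrium of a contest game in which each $P_q$ has the form $w_q\,g_q+e_q$, with $g_q\in\mathcal G$ and rationals $w_q>0$ and $e_q$.

### 1.2 Results

*Which payment schemes allow an equilibrium to be found efficiently? Can tractable schemes be mixed in one contest?* We give three results.

- An equilibrium can be found in polynomial time if each $P_q$ is non-increasing or takes at most two values (Theorem 1). The two-valued payments need not be monotone, and both kinds may occur in one game.
- A rule has a *double step* if, for some $k,m\ge1$,
$$g(k)<g(k+1)=\dots=g(k+m)<g(j)\quad\text{for all } k+m<j\le k+2m.\tag{2}$$
For $m=1$ this means two consecutive rises. Every rule with a double step makes additive games $\mathcal{PLS}$-hard, even with menus of size at most eight and a bounded number of players per quality (Theorem 4).
- For every set $\mathcal G$ of monotone rules, PNE($\mathcal G$) is $\mathcal{PLS}$-complete if some rule in $\mathcal G$ rises twice, and is solvable in polynomial time otherwise (Theorem 13). Hardness holds for one fixed skill-effort function. It does not extend to the product $\Lambda(s,f)=sf$; see the end of Section 4.

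### 1.3 Related Work and Comparison

The contest game [14] extends a model of Birmpas et al. [3]. Recent complexity results for Tullock contests [2, 8] concern proportional allocation, which is not oblivious. Elkind, Ghosh and Goldberg [4] prove $\mathcal{PLS}$-completeness when one strategy can win prizes in many contests.

Additive games are the singleton congestion games with additive player-specific constants of Mavronicolas et al. [13]. They also appear as group formation games in Konishi, Le Breton and Weber [11]. The potential (1) goes back to Rosenthal [16] and to these papers.

Two tractable cases are classical. Milchtaich [15] handles non-increasing payments. Ieong et al. [9] handle arbitrary payments without player-specific constants, by replacing payments with their ranks; see also [1]. Lemma 2 adapts their idea to two-valued payments with constants. The markers that combine the two kinds of payments in Theorem 1 are, to our knowledge, new.

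Fabrikant, Papadimitriou and Talwar [5] proved $\mathcal{PLS}$-completeness for congestion games, and Syrgkanis [19] did so for cost sharing games. Both use strategies with several resources. For the fair cost sharing rule $g(k)=-1/k$, additive games are facility location games. For these, Hansen and Telelis [7] exhibit superpolynomial improvement sequences, and Ma et al. [12] give a polynomial algorithm on the line. We know of no earlier classification of additive games by the shape of the payments.

Evaluating circuits with geometrically decreasing weights is standard in $\mathcal{PLS}$ reductions, and so is the need to reset them [17, 18]. Our amplifier is a threshold cascade in the sense of Granovetter [6]. Our reset mechanism resembles the familiar unstable triangle of the roommates problem. The difficulty here is to build all of this from one prescribed rule, with one resource per strategy.

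## 2 Non-Increasing and Two-Valued Payments

We begin with the algorithm.

**Theorem 1.** *Consider additive games in which each $P_q$ is non-increasing or takes at most two values. An equilibrium can be computed in polynomial time, by a total of $O(n^2Q^2)$ best-response moves in at most $2n+1$ auxiliary games.*

**Proof.** Call $q$ *falling* if $P_q$ is non-increasing. Every other payment takes exactly two values.

We first remove ties. Scale all data to integer multiples of $Q(n+2)$. Add $q$ to each $b_{iq}$, and subtract $Qk$ from $P_q(k)$ for each falling $q$. Utility differences change by less than $Q(n+2)$, so every equilibrium of the new game is one of the old game. Falling payments are now strictly decreasing. Extend them by $P_q(0)=P_q(1)+Q$ and $P_q(n+1)=P_q(n)-Q$. A player's utilities on distinct qualities differ modulo $Q$, so they never tie.

Give each falling quality a *marker* $L_q\in\{0,\dots,n\}$, and put
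$$\mathrm{hi}_q=P_q(L_q),\qquad \mathrm{lo}_q=P_q(L_q+1),\qquad H_q=\{1,\dots,L_q\}.$$
For every other quality, let $\mathrm{hi}_q>\mathrm{lo}_q$ be its two values, and let $H_q$ be the set of loads at which it pays $\mathrm{hi}_q$. In the auxiliary game $G(L)$, quality $q$ pays $\mathrm{hi}_q$ at loads in $H_q$ and $\mathrm{lo}_q$ at all other loads.

Write $h_{iq}=b_{iq}+\mathrm{hi}_q$ and $\ell_{iq}=b_{iq}+\mathrm{lo}_q$. The *home* $d_i$ of player $i$ is the quality in $S_i$ maximizing $\ell_{iq}$. A quality $q\in S_i$ is *viable* for $i$ if $h_{iq}>\ell_{id_i}$. A quality vector is viable if every player is on a viable quality. Put
$$C=\sum_q |H_q\cap\{1,\dots,N(q)\}|.$$

**Lemma 2.** *Starting from a viable vector, every sequence of best-response moves in $G(L)$ preserves viability, never decreases $C$, and has length $O(nQ^2)$.*

**Proof.** Fix a player $i$ with home $d$. She can always secure $\ell_{id}$. So after a best-response move her utility lies in
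$$T_i=\{\ell_{id}\}\cup\{h_{iq}:q\text{ is viable for }i\}.$$
Hence viability is preserved. Since $\ell_{id}=\min T_i$, she never moves from a high payment to a low one. Leaving a high payment lowers $C$ by one, arriving at a high payment raises it by one, and low payments contribute nothing. Thus $C$ never decreases.

To bound the length, rank the qualities $1,\dots,Q$ by increasing gap $\mathrm{hi}_q-\mathrm{lo}_q$. Let $W_q$ be $Q+1$ times the rank of $q$. Let $r_{iq}\in[Q]$ be the rank of $h_{iq}$, in increasing order, among the viable qualities of $i$. For viable $q$ define
$$\hat h_{iq}=\begin{cases}r_{iq}&\text{if }h_{iq}<h_{id},\\ W_d&\text{if }q=d,\\ W_d+r_{iq}&\text{if }h_{iq}>h_{id},\end{cases}\qquad\quad \hat\ell_{iq}=\hat h_{iq}-W_q .$$
Then $\hat\ell_{id}=0$, and the order of $T_i$ is preserved.

Moreover, $\hat\ell_{iq}<0$ for $q\ne d$. This is clear if $h_{iq}<h_{id}$. If $h_{iq}>h_{id}$, then $\ell_{iq}<\ell_{id}$ shows that $q$ has a larger gap than $d$, so $W_q\ge W_d+Q+1$.

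Thus every best-response move also improves the hatted utility. The hatted game is additive, with payments $W_q$ or $0$ and constants $\hat\ell_{iq}$. Its potential (1) is an integer of absolute value $O(nQ^2)$. ∎

The algorithm starts with $L=0$ and with every player at home, which is a viable vector. It repeats three steps.

1. Make best-response moves until an equilibrium of $G(L)$ is reached.
2. If $N(q)=L_q$ for every falling $q$, stop.
3. Otherwise pick a falling $q$ with $N(q)\ne L_q$, and move $L_q$ one unit towards $N(q)$.

**Lemma 3.** *Step 3 preserves viability and increases $\Psi=2C-\sum_qL_q$ by one.*

**Proof.** Viability says that $h_{iq_i}>\ell_{iq'}$ for all $i$ and all $q'\in S_i\setminus\{q_i\}$.

- *Case $N(q)>L_q$.* The value $\mathrm{lo}_q$ decreases, which is harmless. The value $\mathrm{hi}_q$ drops to the old $\mathrm{lo}_q$. This affects only the players on $q$, who were receiving that payment and preferred it to every alternative. Both $C$ and $L_q$ increase by one.
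- *Case $N(q)<L_q$.* The value $\mathrm{hi}_q$ increases, which is harmless. The value $\mathrm{lo}_q$ rises to the old $\mathrm{hi}_q$. This affects only players elsewhere, who could have obtained that payment on $q$ and preferred to stay. Here $C$ is unchanged and $L_q$ decreases by one. ∎

Initially $\Psi\ge0$, and always $\Psi\le 2n$. So Step 3 is executed at most $2n$ times. At termination, a falling quality pays $P_q(N(q))$ to its players and offers $P_q(N(q)+1)$ to an entrant. These are the true payments, so the vector is an equilibrium of the game itself. ∎

## 3 Payments with a Double Step

We now prove hardness.

**Theorem 4.** *Let the rule $g$ satisfy (2). Finding an equilibrium of an additive game with payments $P_q=w_qg$, $w_q>0$, is $\mathcal{PLS}$-hard. This holds even if every menu has at most eight qualities and every quality is on at most $k+2m+1$ menus.*

The proof occupies this section. We reduce from an arbitrary problem in $\mathcal{PLS}$. For each bit of the objective value we build *verifiers*, which can accept only while holding a solution that justifies that bit. A circuit of much smaller weight reads the best solution held and proposes a better one. The main task is to let this light circuit overturn a heavy verifier that is stuck in a wrong partial computation.

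### 3.1 Conventions

A *fixed* player has a one-element menu. We place $k-1$ fixed players on every quality and never count them again. A player's *company* on a quality is the number of other counted players there.

Put $\gamma(j)=g(k+j)-g(k)$. With company $j$ on a quality $R$, a player has utility $b+w_R\gamma(j)$. We may choose $b$ freely for each player and quality, and we call $w_R$ the *weight* of $R$. By (2),
$$\gamma(0)=0,\qquad \gamma(1)=\dots=\gamma(m)=:\alpha>0,\qquad \gamma(j)>\alpha\ \text{ for } m<j\le 2m.$$
Put $\beta=\gamma(m+1)-\alpha$. Company will never exceed $2m+1$. Fix an integer $K\ge1$ such that all nonzero differences among $\gamma(0),\dots,\gamma(2m+1)$ have absolute value in $[1/K,K]$.

The qualities will be partitioned into linearly ordered *stages*. The last stage has *scale* $\mu+1$, for an integer $\mu$ fixed in Section 3.4. Each other stage has $100K^4$ times the scale of the next. A quality in a stage of scale $\sigma$ has weight $\sigma$ unless stated otherwise, and its weight always lies in $[\sigma/(2K),K\sigma]$. Hence
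$$w_R\ge 50K^2\,w_{R'}\quad\text{whenever $R$ is in an earlier stage than $R'$.}\tag{3}$$

### 3.2 Circuits

A *wire* with threshold $\theta\in\{1,m+1\}$ is a player whose menu consists of an *origin* $O$ and a *destination* $D$ in a later stage. With company $j$, her utility is
$$w_O\Big(\gamma(j)-\gamma(\theta-1)-\frac1{2K}\Big)\ \text{ on }O,\qquad\quad w_D\,\gamma(j)\ \text{ on }D.$$
Her company on $O$ will never exceed $2m$. So her utility there is at least $w_O/(2K)$ if $j\ge\theta$, and at most $-w_O/(2K)$ otherwise. By (3), her utility on $D$ is smaller in absolute value.

Thus, *in every equilibrium, a wire is on her origin exactly when at least $\theta$ other players are there.* Her *value* is $1$ if she is on her destination, and $0$ otherwise. A *cable* is a set of $m$ wires whose values agree in every equilibrium.

We use two kinds of gates.

- A *NOR gate* is a quality with at most two incoming wires and one outgoing wire of threshold $1$. It computes the NOR of its inputs. This includes negation and the constant $1$.
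- An *amplifier* is a quality with $m$ incoming wires, one outgoing *lower* wire of threshold $1$, and $m$ outgoing *upper* wires of threshold $m+1$. Its outputs are the negations of the outgoing wires.

**Lemma 5.** *In every equilibrium, the lower output of an amplifier is the OR of its inputs. The upper outputs form a cable, whose value equals that of the inputs whenever these all agree. Consequently, any Boolean circuit can be evaluated on cables, with any number of copies of each output, using polynomially many gates.*

**Proof.** An output is $1$ exactly when the corresponding outgoing wire is on the amplifier. If one upper wire is there, then at least $m+2$ players are, so every upper wire is there.

If no input is present, each upper wire has company at most $m$ and is absent. Then the lower wire is absent too. If some input is present, so is the lower wire. If all inputs are present, they and the lower wire give every upper wire company at least $m+1$.

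An amplifier therefore turns a cable into $m+1$ equal wires. Repeating this gives any number of copies, and $m$ parallel NOR gates compute the NOR of two cables. ∎

### 3.3 Doors

A *door* is a quality $R$ on the menus of two *users* and $m$ *keepers*. It is *full* if all $m+2$ of them are on it, and *empty* if none is. It is controlled by a cable $s$: the door is *shut* if $s=1$ and *open* if $s=0$.

With company $j$ on $R$, the first keeper has utility $w_R\gamma(j)$, and every other keeper has utility $w_R(\gamma(j)-\alpha)$.

Each keeper has one further quality, her own *booth* $H$, in a later stage than $R$. Her utility there is $w_H(\gamma(j)-1/(2K))$. The booth is the destination of $m$ wires carrying $s$, and the origin of one wire of threshold $m+1$.

The $m$ wires leaving the booths feed an amplifier. Its upper cable is the *report* of the door. Its lower output is used once, to compute its conjunction with $s$ by NOR gates. The resulting *lift wire* has a new quality as her destination, the *lift* of the door.

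**Lemma 6.** *In every equilibrium:*

1. *All keepers of an open door are on it.*
2. *If a shut door is not empty, then a user is on it.*
3. *The report is $1$ if the door is full, and $0$ if it is empty.*
4. *The lift wire is on the lift exactly when the door is shut and not empty.*

**Proof.** Let the door be open. The wire leaving a booth has company at most $1$ there, so she is absent. The booth thus offers its keeper a negative utility. The first keeper gets at least $0$ on $R$, so she is there. Then every other keeper gets at least $0$ on $R$ and is there too.

Let the door be shut. By (3), each booth offers its keeper a utility in $(0,w_R/K)$. If no user is on $R$, the keepers other than the first get at most $0$ there and are absent. The first keeper would then be alone, so $R$ is empty. If a user is on $R$, the first keeper gets at least $w_R/K$ there and is present.

In both cases, the wire leaving a booth has value $1$ exactly when its keeper is on $R$. Claims 3 and 4 now follow from Lemma 5. ∎

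### 3.4 Verifiers

We use formulas in *variables* and *parameters*. A *switch formula* is built from literals by binary conjunctions and by *switches* $(u\wedge\varphi)\vee(\neg u\wedge\psi)$, where $u$ is a variable. Every variable must occur exactly once positively and once negatively. Parameters may occur freely.

**Lemma 7.** *From a Boolean circuit $\mathcal C(y,z)$ one can construct, in polynomial time, a switch formula $F(\tau,z)$ with parameters $z$, and circuits $\mathrm{enc}$ and $\mathrm{dec}$, such that*
$$\mathcal C(y,z)=1\ \Rightarrow\ F(\mathrm{enc}(y,z),z)=1,\qquad F(\tau,z)=1\ \Rightarrow\ \mathcal C(\mathrm{dec}(\tau),z)=1.$$

**Proof.** Express $\mathcal C=1$ as a CNF whose variables are the bits of $y$ and the gate values. Add the clause $x\vee\neg x$ for each variable $x$.

For each pair of a positive occurrence $o$ and a negative occurrence $o'$ of $x$, create a variable $u_{oo'}$. Replace $o$ by $\bigwedge_{o'}u_{oo'}$, and replace $o'$ by $\bigwedge_o\neg u_{oo'}$.

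To encode, set $u_{oo'}=x$. To decode, set $x=1$ exactly when the conjunction of some positive occurrence is true. The conjunctions of opposite occurrences are never both true, so every true conjunction yields a true literal.

Finally, write the formula with binary connectives. Replace each $\varphi\vee\psi$ by a switch on a fresh variable, which $\mathrm{enc}$ sets to the value of $\varphi$. ∎

The *verifier* of $F$ consists of *nodes*. A node is either a *source* or has a *parent* $\pi(v)$. Some nodes also have *guards*.

- Each variable $u$ has a source, two *choice nodes* $u^+,u^-$ with this source as parent, and a *sensor node* $\hat u$ with parent $u^+$. The nodes $\hat u$ and $u^-$ represent the literals $u$ and $\neg u$.
- Each occurrence of a parameter literal is represented by a node whose parent is a new source.
- Each conjunction is represented by a node whose parent represents the first argument and whose guard represents the second.
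- Each switch is represented by a node whose parent is a new source and whose two guards represent $u\wedge\varphi$ and $\neg u\wedge\psi$.

The *root* represents $F$. Each non-source node is the parent or guard of at most one node.

Number the nodes $1,2,\dots$ so that parents and guards come first. Let $X$ bound the number of nodes in any verifier that we use. Put $\nu_v=6(X+1-v)$ and $\mu=6X+6$. Then
$$0<\nu_v,\qquad \nu_v+5<\mu,\qquad \nu_{v'}+5<\nu_v\ \text{ for } v'>v.\tag{4}$$

Every node $v$ has a player $A_v$, its *agent*. A non-source node also has a player $M_v$, its *mate*, and three qualities: the *post* $E_v$, the *bench* $B_v$ and the *undo door* $D_v$. These three form one stage, of scale $\sigma=\sigma_v$. The users of $D_v$ are $A_v$ and $A_{\pi(v)}$. The table fixes the weights and constants by listing each utility at two values of the company.

| Quality | Weight | Player | Company | Utility |
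|---|---|---|---|---|
| $E_v$ | $\sigma/\beta$ | $A_{\pi(v)}$ | $m,\ \ m+1$ | $0,\ \ \sigma$ |
| | | $M_v$ | $m,\ \ m+1$ | $0,\ \ \sigma$ |
| $B_v$ | $(\sigma-2)/\alpha$ | $M_v$ | $0,\ \ 1$ | $1,\ \ \sigma-1$ |
| | | $A_v$ | $0,\ \ 1$ | $-1,\ \ \sigma-3$ |
| $D_v$ | $(\sigma-4-\nu_v)/\beta$ | $A_v$ | $m,\ \ m+1$ | $\nu_v,\ \ \sigma-4$ |
| | | $A_{\pi(v)}$ | $m,\ \ m+1$ | $\nu_v+5,\ \ \sigma+1$ |

With company below $m$, a utility is at most its value at company $m$.

The other players with $E_v$ on their menus are its *supporters*.

- For a choice or sensor node, $E_v$ is a door with users $A_{\pi(v)}$ and $M_v$. The supporters are its keepers.
- For a parameter literal, they are $m-1$ additional, counted fixed players and a wire carrying the value of the literal.
- For a conjunction or a switch, they are $m-1$ additional, counted fixed players and the agents of the guards. Such an agent has utility $0$ on $E_v$ with company $m-1$.

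Each lift has weight $(\mu+1)/\alpha$. It is on the menus of those users of its door who are agents. They get $-1$ there when alone, and at least $\mu$ otherwise.

Finally, the root agent has a *prize* quality, where she gets $\mu$ when alone. The prize is the origin of one wire of threshold $1$. The verifier *accepts* if the root agent is on the prize. So the negation of this wire indicates acceptance.

### 3.5 The Game

Take an instance of a problem in $\mathcal{PLS}$. We may assume that it asks to maximize a value $\mathrm{val}(y)\in\{0,\dots,2^t-1\}$, written with $t$ bits, most significant first. Let $y_0$ be its initial solution. For $j\in[t]$, let $\mathcal C_j(y,z_1,\dots,z_{j-1})$ state:

> $y$ is feasible, and $\mathrm{val}(y)$ begins with the bits $z_1\cdots z_{j-1}1$.

Obtain $F_j,\mathrm{enc}_j,\mathrm{dec}_j$ from Lemma 7. *Level $j$* consists of $m$ separate verifiers of $F_j$. Their acceptance wires feed an amplifier, whose upper cable is $z_j$. By Lemma 5, $z_j=1$ implies that some verifier of level $j$ accepts, and $z_j=0$ implies that some verifier does not. The parameters of level $j$ are supplied by copies of $z_1,\dots,z_{j-1}$.

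The doors are controlled as follows.

- *Sensor doors* of level $j$ are shut exactly when $z_j=1$.
- *Choice doors* are controlled by an *advice circuit*, which reads $z=z_1\cdots z_t$ and the reports of all sensor doors. It takes the last $j$ with $z_j=1$ and applies $\mathrm{dec}_j$ to the sensor reports of each verifier of level $j$. It lets $y$ be the first result satisfying $\mathcal C_j$. If there is no such $j$ or no such result, it sets $y=y_0$. It then computes a better neighbor $y'$ of $y$, with $y'=y$ if there is none. The *advice* to each level $j'$ is $\tau=\mathrm{enc}_{j'}(y',z_1,\dots,z_{j'-1})$. The post of $u^+$ is open exactly when $\tau(u)=1$, and that of $u^-$ exactly when $\tau(u)=0$.
- *Undo doors* of a verifier are open exactly when its *alarm* is on. The alarm is on when some shut choice door of that verifier has report $1$.

The stages are ordered as follows. Each prize, booth and gate is a stage of its own, and circuits are listed in topological order.

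1. For $j=1,\dots,t$: the non-source nodes of level $j$, each verifier in its numbering; then their prizes; then the gates that compute, negate and copy $z_j$.
2. The booths and amplifiers of the sensor doors; then the advice circuit.
3. The booths and amplifiers of the choice doors; then the alarm circuits.
4. The booths and amplifiers of the undo doors; then the gates that compute the lift wires.
5. One last stage containing all lifts.

Every wire leads to a later stage, and every booth follows its door. There are polynomially many stages, so all numbers have polynomial length.

The largest menus belong to the sources of variables: two posts, two undo doors and their four lifts. Every quality is on the menus of at most $2m+2$ counted players. This gives the bounds in Theorem 4.

### 3.6 The Equilibria

Fix any equilibrium. Call a node $v$ *active* if it is a source or if $M_v$ is on $E_v$.

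**Lemma 8 (Activation).** *For every non-source node $v$:*

1. *If $A_v$ is not on $B_v$, then $v$ is active.*
2. *At most $m$ supporters are on $E_v$.*
3. *The node $v$ is active exactly when $A_{\pi(v)}$ and $m$ supporters are on $E_v$.*

**Proof.** Write $\sigma=\sigma_v$. If $v$ is inactive, then $M_v$ is on $B_v$, where $A_v$ gets $\sigma-3$. On $D_v$ she gets at most $\sigma-4$. Her other qualities are in later stages, so they have weight at most $\sigma/(100K^3)$. On each of them her utility is at most $\mu$ for some company. It is therefore always at most $\mu+\sigma/(100K^2)\le\sigma/50$. This proves Claim 1.

We prove Claims 2 and 3 together, by induction on $v$. Claim 2 can fail only at a switch, with the agents of both guards on $E_v$. Both guards are then active by Claim 1. By induction and Claim 1, so are their parents $\hat u$ and $u^-$, and so is the parent $u^+$ of $\hat u$. The agent of the source of $u$ would then be on two posts, which is impossible.

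Given Claim 2, the mate gets $\sigma$ on $E_v$ if $A_{\pi(v)}$ and $m$ supporters are there, and at most $0$ otherwise. On $B_v$ she gets $1$ or $\sigma-1$. This proves Claim 3. ∎

**Lemma 9 (No Loitering).**

1. *Every shut door is empty or full.*
2. *The agent $A_v$ is never on $D_v$. In particular, shut undo doors are empty.*
3. *An agent on a lift has utility $-1$.*

**Proof.** Suppose that a shut door is neither empty nor full. By Lemma 6, a user is on it, with company at most $m$, and the lift wire is on the lift. If the user is a mate, she gets at most $0$ and prefers her bench. If she is an agent, she gets less than $\mu$ by (4) and prefers the lift. This proves Claim 1.

Suppose that $A_v$ is on $D_v$. By Lemma 8, $v$ is active and $A_{\pi(v)}$ is on $E_v$, with utility $\sigma_v$. So $D_v$ is neither empty nor full. Hence it is open, and all its keepers are on it. Then $A_{\pi(v)}$ would get $\sigma_v+1$ on $D_v$, a contradiction. This proves Claim 2.

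If an agent is on a lift, the door of that lift is not full. It is thus open or empty, and the lift wire is absent. The only lift available to two agents is that of a door $D_v$. If $A_v$ is on it, then $A_{\pi(v)}$ is on $E_v$ by Lemma 8. So an agent on a lift is alone. ∎

**Lemma 10 (Soundness).** *If a verifier accepts and its sensor doors are shut, then their reports satisfy its formula.*

**Proof.** By Lemmas 6, 8 and 9, the report $\tau(u)$ of the sensor door of $u$ is $1$ exactly when $\hat u$ is active. We claim that every active node that represents a subformula represents a true one.

This is clear for $\hat u$. If $u^-$ is active, then $u^+$ is not, so $\hat u$ is inactive and $\tau(u)=0$. An active parameter node has its wire on its post, so its literal is true. By Lemma 8, an active conjunction has an active parent and an active guard, and an active switch has an active guard. The claim follows by induction.

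The root agent is not on her bench, so the root is active. ∎

**Lemma 11 (Completeness).** *If the sensor doors of a verifier are open and the advice satisfies its formula, then it accepts.*

**Proof.** If the root is active, its agent gets $-1$ on her bench or on a lift, and she is not on her undo door. She is therefore on the prize. So assume, for contradiction, that the root is inactive.

*Step 1: the alarm is off.* Otherwise some shut choice door is full, so some non-source node is active. Let $v$ be the last such node. It is not the root, and $A_v$ is not on $D_v$. We bound her utility in each remaining position.

- On $B_v$ or on a lift, she gets $-1$.
- On $D_{v'}$ with $\pi(v')=v$, she gets at most $\nu_{v'}+5$, since $A_{v'}$ is absent.
- On $E_{v'}$ with $\pi(v')=v$, she gets at most $0$, since $v'$ is inactive.
- On $E_{v'}$ with $v$ a guard of $v'$, she completes the $m$ supporters. As $v'$ is inactive, Lemma 8 shows that only the $m-1$ fixed players are with her. She gets $0$.

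By (4), her utility is below $\nu_v$. But $D_v$ is open and $A_{\pi(v)}$ is on $E_v$, so $D_v$ offers her $\nu_v$. This contradicts equilibrium.

*Step 2: every true node is active.* Since the alarm is off, all undo doors and all shut choice doors are empty. So the agent of an active node is either on a post that is not a shut door, or has utility $-1$. Her menu contains at most one such post. Hence she is on that post whenever it offers her at least $0$.

Call a node *true* if it is a source, represents a subformula that is true under the advice $\tau$, or is a node $u^+$ with $\tau(u)=1$. We show by induction that a true non-source node $v$ is active.

First, $m$ supporters are on $E_v$. For a choice or sensor node, the door is open. For a parameter node, the wire has value $1$. For a conjunction or a switch, some guard is true and hence active. As in the proof of Lemma 8, a second guard cannot also be active. So the agent of the true guard has company between $m-1$ and $m+1$ on $E_v$. This offers her at least $0$, so she is there.

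Second, the parent of $v$ is true and hence active. With $m$ supporters present, $E_v$ offers its agent at least $0$, so she is there too. By Lemma 8, $v$ is active.

The root is true, so it is active. This is the desired contradiction. ∎

**Proof of Theorem 4.** From the equilibrium, compute $y$ as the advice circuit does. Read $z$ as a $t$-bit number.

If $z=0$, then $\mathrm{val}(y)\ge z$ trivially. Otherwise, let $j$ be the last index with $z_j=1$. Some verifier of level $j$ accepts, and its sensor doors are shut. By Lemmas 10 and 7, $y$ satisfies $\mathcal C_j$. So $y$ is feasible, and again $\mathrm{val}(y)\ge z$.

Suppose that $y$ is not locally optimal. Then $\mathrm{val}(y')>z$. At the first position $j'$ where these two numbers differ, $z_{j'}=0$, and $y'$ satisfies $\mathcal C_{j'}$. The sensor doors of level $j'$ are thus open, and its advice satisfies $F_{j'}$. By Lemma 11, all its verifiers accept. This forces $z_{j'}=1$, a contradiction.

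Hence every equilibrium yields a local optimum in polynomial time. ∎

## 4 The Dichotomy

It remains to turn additive games into contest games, with normalized payments and no menus. For positive integers $s$ and $f$, put
$$\Lambda^*(s,f)=s+1-\frac1f+\frac{s\bmod f}{f^2(f+1)},\qquad\quad \Lambda^*(s,0)=0.$$
Extend $\Lambda^*$ by bilinear interpolation. The last fraction lies in $\big[0,\frac1f-\frac1{f+1}\big)$. So $\Lambda^*$ is increasing in both arguments and is a valid skill-effort function.

**Proposition 12.** *Every additive game can be transformed, in polynomial time, into a contest game with skill-effort function $\Lambda^*$, each of whose equilibria is an equilibrium of the additive game. Each payment $P_q$ is only multiplied by a positive number and shifted by a constant.*

**Proof.** Remove the menus by giving every forbidden quality a constant so low that it is strictly dominated. After scaling and shifting, the utilities are $P_q(N(q))-c_{iq}$. All $P_q(\cdot)$ and $c_{iq}$ are integers in $[0,Z]$, for some integer $Z\ge1$. Put
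$$Y=4nQ^2Z\cdot Q!,\qquad f_q=1+qY,\qquad \eta=\frac1{4Q^2Y^2Z}.$$

The efforts $f_q$ are pairwise coprime. Indeed, a prime dividing $f_q$ and $f_{q'}$ divides $(q-q')Y$, hence $Y$, hence $1$. Since $f_q(f_q+1)<4Q^2Y^2$, the integer $\rho_{iq}=\lfloor\eta\,c_{iq}f_q^2(f_q+1)\rfloor$ is less than $f_q$. By the Chinese Remainder Theorem, we can compute positive integers $s_i$ with $s_i\bmod f_q=\rho_{iq}$ for all $q$.

Let quality $q$ pay $1/Y-1/f_q+\eta P_q(N(q))$. This lies in $[0,2/Y]$, so the payments sum to at most $1$. The utility of $i$ on $q$ becomes
$$\Big(\frac1Y-s_i-1\Big)+\eta\big(P_q(N(q))-c_{iq}\big)+\varepsilon_{iq},\qquad 0\le\varepsilon_{iq}<Y^{-3}\le\eta.$$
An improvement in the additive game gains at least $1$. It therefore remains an improvement in the contest game. ∎

**Theorem 13 (Dichotomy).** *Let $\mathcal G$ be a nonempty set of monotone rules.*

1. *If every rule in $\mathcal G$ rises at most once, then PNE($\mathcal G$) is solvable in polynomial time, for every skill-effort function.*
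2. *Otherwise, PNE($\mathcal G$) is $\mathcal{PLS}$-complete, even for the fixed skill-effort function $\Lambda^*$.*

*The same classification holds for additive games.*

**Proof.** A monotone rule with at most one rise is non-increasing or two-valued. So Theorem 1 gives Claim 1.

A monotone rule with two or more rises is non-decreasing. If its first two rises are at $k$ and $k+m$, it satisfies (2). Theorem 4 and Proposition 12 give hardness, and (1) gives membership. ∎

For example, $g(k)=\min\{k,2\}$ is tractable, even when mixed with arbitrary non-increasing rules, while $g(k)=\min\{k,3\}$ is $\mathcal{PLS}$-complete. So the bound of two values in Theorem 1 cannot be raised, unless all of $\mathcal{PLS}$ is solvable in polynomial time. Theorem 4 and Proposition 12 also give $\mathcal{PLS}$-completeness for every non-monotone rule with two consecutive rises.

The choice of the skill-effort function matters in Claim 2. Take $\Lambda(s,f)=sf$. By the rearrangement inequality, some maximizer of (1) is contiguous in the sense of [14]: higher skills go to lower qualities. A standard dynamic program over the sorted players finds it in polynomial time, for arbitrary $P_q$.

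## 5 Open Problems and Directions for Further Research

1. Extend the classification to all non-monotone rules. A simple rule covered by neither Theorem 1 nor Theorem 4 is $0,10,9,8,7,\dots$
2. Decide whether Theorem 4 holds with menus of size two.
3. Decide whether an equilibrium of an additive game can be found in time $h(Q)$ times a polynomial in the input length, for some function $h$.
4. Characterize the skill-effort functions for which rules with a double step remain hard.
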